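# Algebraic Loops and the Complexity of the Structural Analysis Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential-algebraic system with $n$ equations, $k$ of which depend on independent conditions, has $2^k$ states. The structural analysis problem asks whether the incidence graph of some state has no perfect matching. This problem is NP-complete. We solve it in randomized time $f(\ell)\,n^{2\ell+O(1)}$ when each state has at most $\ell$ equations in algebraic loops, with no restriction on $k$ or on the treewidth. More generally, it is enough that this bound holds in each module of a given tree-like decomposition with interfaces of bounded size. Under the same hypothesis, the algorithm optimizes polynomially bounded integer objectives over the polytope of Lacroix, Mahjoub and Martin. If no state has a loop, any rational objective can be optimized deterministically with $O(n^3)$ operations. Under the Exponential Time Hypothesis, the exponent of $n$ cannot be made $o(\ell)$. Finally, with no assumption on loops, a reduction to vertex cover solves the structural analysis problem in time $1.5214^k n^{O(1)}$.

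**Keywords:** Conditional differential-algebraic system, structural analysis, perfect matching, algebraic loop, polytope, parameterized complexity.

## 1 Introduction

Models of circuits, mechanisms and hydraulic networks often contain equations whose form depends on a condition, such as the position of a valve. Such a model is a *conditional differential-algebraic system* (CDAS), and a choice of truth values for its conditions is a *state*. A state is structurally solvable when its equations can be matched one-to-one with its variables [14]. The *structural analysis problem* (SAP) is to find a state in which this fails, or to establish that there is none. As in [11], each conditional equation has its own condition, independent of the others.

Lacroix, Mahjoub, Martin and Picouleau [12] proved that the SAP is NP-complete. Lacroix, Mahjoub and Martin [11] studied an associated polytope and designed a Branch-and-Cut algorithm. Later work on multimode systems [2] avoids listing the states by means of binary decision diagrams [5] and compositional methods that exploit tree-like structure [3]. We know of no earlier worst-case bound better than $2^k n^{O(1)}$ in terms of the number $k$ of conditions.

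We study the problem through a quantity that modeling tools already compute. In a solvable state, the block triangular form determines some variables one at a time. The other equations fall into blocks that must be treated simultaneously, the *algebraic loops*. Our main result (Theorem 1) is a randomized polynomial algorithm for systems in which each state has a bounded number of equations in loops. The loops and the matching may change from state to state, and the treewidth may be arbitrarily large. If a modular decomposition with bounded interfaces is given, the bound is only needed inside each module, so the loops may then be numerous and long.

The algorithm also solves the integer program of [11]. Its hypothesis need not be checked beforehand: on any input, with high probability, it either solves the problem or exhibits a state that violates the bound. For loop-free systems we give a deterministic, strongly polynomial algorithm (Theorem 2). For arbitrary CDAS we lower $2^k$ to $1.5214^k$ (Theorem 3). Theorem 4 shows that three natural strengthenings of the main result fail under standard complexity assumptions.

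The main algorithm counts the solvable states modulo 2, giving each state its own monomial. It builds on several known ideas. Iwama [10] tested satisfiability by inclusion-exclusion. Beniamini and Nisan [1] determined the inclusion-exclusion expansion of the perfect matching function. Björklund [4] combined inclusion-exclusion with determinants in characteristic 2. Here, the terms of a suitable expansion branch only on loop equations, and a determinant sums everything else over all states at once. Theorem 2 uses the argument of a lemma on principal minors due to Dobrinskaya and to Masuda and Panov (see [7, Lemma 2.1]). Theorem 3 combines the stable set model of [12] with the vertex cover algorithm of [13].

Section 2 sets up the model. Section 3 proves the parity identity, and Section 4 derives the optimization algorithms. Section 5 treats arbitrary systems, Section 6 gives the lower bounds, and Section 7 states what remains open.

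## 2 Formulations

A *system* has a set $U$ of equations and a set $V$ of variables, with $|U|=|V|=n$. Each equation $u$ has a set $A_u$ of one, two or three *options*, and each option $a\in A_u$ has a set of variables $N(u,a)\subseteq V$. A variable *occurs* in $u$ if it belongs to some $N(u,a)$. We assume that every variable occurs in some equation, since otherwise the problem is trivial.

A *state* $\sigma$ picks an option $\sigma_u\in A_u$ for each $u$. Its incidence graph $G_\sigma$ joins $u$ to the variables of $N(u,\sigma_u)$. The state is *singular* if $G_\sigma$ has no perfect matching. Given weights $c(u,a)$, the weight of $\sigma$ is $\sum_u c(u,\sigma_u)$.

In a CDAS, $k$ equations have the two options *true* and *false*, and the others have one option.

**Loops.** Let $L(\sigma)$ be the set of equations that are matched to different variables by two perfect matchings of $G_\sigma$. If $\sigma$ is nonsingular, these are the equations in the diagonal blocks of order at least two of the Dulmage–Mendelsohn form [14]. If $\sigma$ is singular, then $L(\sigma)=\emptyset$. The *loop number* of the system is $\max_\sigma|L(\sigma)|$, and the system is *loop-free* if this number is zero.

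These notions refer to whichever incidence graph is being analyzed. If a variable and its derivatives share a node, as in [11], then loops also record differential coupling.

**Decompositions.** A *decomposition* is a rooted tree with at most $2n$ nodes, each with at most two children, together with a partition of $U$ into possibly empty *modules* $U_t$, one for each node $t$. Let $U_{\le t}$ be the union of the modules in the subtree of $t$. The variables occurring in $U_{\le t}$ are of two kinds:

- those that also occur outside $U_{\le t}$ form the *interface* $\partial_t$;
- the others form the *interior* $I_t$.

At the root, the interface is empty and the interior is $V$. The *width* is $\max_t|\partial_t|$. A state $\sigma$ is *$\ell$-light* if
$$|L(\sigma)\cap U_t|\le \ell\qquad\text{for every node } t .$$

Every system has a decomposition of width 0 with a single module. For it, all states are $\ell$-light exactly when the loop number is at most $\ell$. At the other extreme, if each module has at most one equation, then all states are 1-light. This is the usual setting of dynamic programming on tree-like systems.

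**The polytope.** Give each conditional equation of a CDAS a third option, *neither*, whose variables are those common to its other two options. The singular states of this *extended system* are exactly the solutions of the integer program of [11]. Their incidence vectors, on the true and false options, span the polytope $P_{FPMSP}$. The *free perfect matching subgraph problem* (FPMSP) of [11] asks for a singular state of maximum weight, where true and false have weight 1 and all other options have weight 0.

Replacing each option *neither* by *true* only adds edges to $G_\sigma$, so it can only enlarge $L(\sigma)$. Hence, if all states of a CDAS are $\ell$-light, so are all states of its extended system.

## 3 A parity identity for structural solvability

A finite set has an odd number of nonempty subsets, unless it is empty. So a state is nonsingular exactly when it has an odd number of nonempty sets of perfect matchings. The members of such a set agree outside $L(\sigma)$. We develop this observation module by module. Fix a decomposition of width $w$ and an integer $\ell\ge0$.

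### 3.1 Bundles

Let $t$ be a node, and let $i$ range over its children. A *configuration* at $t$ is a triple $(\mu,S,(S_i)_i)$, where $\mu:U_t\to V$ is injective, $S\subseteq\partial_t$ and $S_i\subseteq\partial_i$, such that
$$\mu(U_t)\ \text{ and the sets }\ I_i\cup S_i\ \text{ are pairwise disjoint, with union }\ I_t\cup S. \tag{1}$$
It is *present* in $\sigma$ if $\mu(u)\in N(u,\sigma_u)$ for all $u\in U_t$.

A *bundle* at $t$ is a nonempty set $R$ of configurations at $t$. It is present in $\sigma$ if all its members are. We write $\operatorname{top}(R)$ for the collection of the sets $S$ of its members, and $\operatorname{bot}_i(R)$ for the collection of their sets $S_i$. For $u\in U_t$, let $R(u)$ be the set of values $\mu(u)$ taken in $R$. The *spread* of $R$ is $\{u\in U_t:|R(u)|\ge2\}$.

A *family* consists of one bundle $R_t$ for each node $t$, such that $\operatorname{top}(R_i)=\operatorname{bot}_i(R_t)$ whenever $i$ is a child of $t$. It is present in $\sigma$ if all its bundles are. Let $\nu(\sigma)$ be the number of families present in $\sigma$ whose spreads all have size at most $\ell$.

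**Proposition 1.** *If $\sigma$ is singular, then $\nu(\sigma)=0$. If $\sigma$ is nonsingular and $\ell$-light, then $\nu(\sigma)$ is odd.*

*Proof.* Consider a family present in $\sigma$ and a member of one of its bundles. Move away from this node along the tree. Since $\operatorname{top}(R_i)=\operatorname{bot}_i(R_t)$ on every tree edge, we can pick one member of each other bundle so that each child $i$ has as its set $S$ the set $S_i$ of its parent. By (1) and induction from the leaves, the chosen maps together match $U_{\le t}$ onto $I_t\cup S$ at every node $t$. At the root, this gives a perfect matching of $G_\sigma$.

Thus every member of every bundle of a present family extends to a perfect matching. This proves the first assertion. It also shows that the spread of $R_t$ is contained in $L(\sigma)\cap U_t$. So if $\sigma$ is $\ell$-light, then $\nu(\sigma)$ counts all present families, and it remains to find their parity.

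Let $\Phi_t$ be the collection of sets $S\subseteq\partial_t$ such that $G_\sigma$ matches $U_{\le t}$ onto $I_t\cup S$. Call a configuration at $t$ *usable* if it is present and $S_i\in\Phi_i$ for every child $i$. Let $m_S$ be the number of usable configurations with second component $S$. We claim that
$$S\in\Phi_t\iff m_S\ge1. \tag{2}$$
The implication from right to left follows from (1). Conversely, take a matching of $U_{\le t}$ onto $I_t\cup S$. The variables of $I_i$ belong to $I_t$ and occur only in $U_{\le i}$. Hence the image of $U_{\le i}$ has the form $I_i\cup S_i$ with $S_i\in\Phi_i$. Together with the restriction of the matching to $U_t$, these sets give a usable configuration.

For a nonempty collection $\Sigma$ of subsets of $\partial_t$, let $g_t(\Sigma)$ count the present families on the subtree of $t$ with $\operatorname{top}(R_t)=\Sigma$. We show by induction that $g_t(\Sigma)$ is odd if and only if $\Sigma\subseteq\Phi_t$. We have
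$$g_t(\Sigma)=\sum_{\substack{R\text{ present}\\ \operatorname{top}(R)=\Sigma}}\ \prod_i g_i(\operatorname{bot}_i(R)).$$
By the induction hypothesis, the term of $R$ is odd exactly when all members of $R$ are usable. The number of such bundles is $\prod_{S\in\Sigma}(2^{m_S}-1)$. By (2), it is odd exactly when $\Sigma\subseteq\Phi_t$.

At the root, take $\Sigma=\{\emptyset\}$. The number of present families is then odd exactly when $\sigma$ is nonsingular. □

### 3.2 Summing over all states

Introduce an indeterminate $y_{u,a}$ for each option, and put $y^\sigma=\prod_u y_{u,\sigma_u}$. Over the field with two elements, define
$$Z(y)=\sum_\sigma\nu(\sigma)\,y^\sigma .$$

**Proposition 2.** *There is a computable function $f$ such that $Z$ can be evaluated at any point over a field of characteristic 2 with $f(\ell,w)\,n^{2\ell+O(1)}$ operations.*

*Proof.* For $X\subseteq V$, and for a bundle $R$ at $t$, let
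$$Y_u(X)=\sum_{a\in A_u:\ X\subseteq N(u,a)}y_{u,a},\qquad \operatorname{wt}(R)=\prod_{u\in U_t}Y_u(R(u)).$$
Options are chosen independently, and the modules partition $U$. So the sum of $y^\sigma$ over the states in which a given family is present is $\prod_t\operatorname{wt}(R_t)$. It follows that $Z=Z_{\rm root}(\{\emptyset\})$, where
$$Z_t(\Sigma)=\sum_R\operatorname{wt}(R)\prod_i Z_i(\operatorname{bot}_i(R)). \tag{3}$$
Here $R$ ranges over the bundles at $t$ with $\operatorname{top}(R)=\Sigma$ whose spread has size at most $\ell$. We evaluate (3) from the leaves upward, grouping its terms into determinants.

Fix $K\subseteq U_t$ with $|K|\le\ell$. A *$K$-configuration* is a triple $(\mu',S,(S_i)_i)$, with $\mu':K\to V$ injective, $S\subseteq\partial_t$ and $S_i\subseteq\partial_i$, such that $\mu'(K)$ and the sets $I_i\cup S_i$ are pairwise disjoint subsets of $I_t\cup S$. Its *rest* is the part of $I_t\cup S$ that these sets leave uncovered. A *core* on $K$ is a nonempty set $R'$ of $K$-configurations such that

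i) all its members have the same rest $J$, and $|J|=|U_t\setminus K|$;

ii) for each $u\in K$, the set $R'(u)$ of values $\mu'(u)$ has at least two elements.

The members of a bundle with spread $K$ have a common restriction $\mu_0$ to $U_t\setminus K$, and their restrictions to $K$ form a core. Conversely, a core and any bijection $\mu_0:U_t\setminus K\to J$ determine a bundle with spread $K$. These two operations are inverse to each other.

The collections $\operatorname{top}(R)$ and $\operatorname{bot}_i(R)$ depend only on the core. The permanent equals the determinant in characteristic 2, so the bundles with core $R'$ have total weight
$$\prod_{u\in K}Y_u(R'(u))\ \cdot\ \det\big(Y_u(\{v\})\big)_{u\in U_t\setminus K,\ v\in J}. \tag{4}$$
An empty determinant is 1.

It remains to list the cores. There are at most $(n+1)^{2\ell}2^{3w}$ ways to choose $K$ and one member of $R'$, and this choice fixes $J$. Let $B$ be the union of the interfaces of $t$ and of its children, so that $|B|\le3w$. Every $K$-configuration with rest $J$ satisfies
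$$\mu'(K)\setminus B=I_t\setminus\Big(B\cup J\cup\bigcup_i I_i\Big).$$
The right-hand side is fixed and has at most $\ell$ elements. So all these maps $\mu'$ take their values in one set of at most $\ell+3w$ variables. The number of ways to complete the core is therefore bounded by a function of $\ell$ and $w$. For each core, taken once, we compute (4) and add its contribution to (3). □

## 4 Optimization over the associated polytope

### 4.1 Systems with few equations in loops

**Theorem 1.** *Suppose we are given a system with $n$ equations, a decomposition of width $w$, an integer $\ell\ge0$, and integer weights of absolute value at most $C$, where $C\ge1$. There is a randomized algorithm that runs in time $f(\ell,w)\,n^{2\ell}(nC)^{O(1)}$, with $f$ computable, and with probability at least $3/4$ does one of the following:*

1. *it correctly reports that no state is singular;*
2. *it returns a singular state of maximum weight;*
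3. *it returns a nonsingular state that is not $\ell$-light.*

*In particular, if all states are $\ell$-light, it optimizes over the singular states.*

*Proof.* Call a state *suspect* if $\nu(\sigma)$ is even. By Proposition 1, every singular state is suspect, and a nonsingular suspect state is not $\ell$-light. It therefore suffices to find a suspect state of maximum weight and test it for a perfect matching. If there is no suspect state, we are in case 1. If the state found is singular, we are in case 2, and otherwise in case 3.

In characteristic 2,
$$Q(y)=\prod_{u\in U}\Big(\sum_{a\in A_u}y_{u,a}\Big)+Z(y)=\sum_{\sigma\text{ suspect}}y^\sigma. \tag{5}$$
Add $C$ to all weights, which preserves the order of the states. Substitute $y_{u,a}=\rho_{u,a}\,x^{c(u,a)}$ in (5). The result has degree at most $2Cn$ in $x$. Distinct states have distinct monomials in $\rho$. So the coefficient $Q_j(\rho)$ of $x^j$ is a nonzero polynomial exactly when some suspect state has weight $j$.

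Take the smallest field $\mathbb F$ of characteristic 2 with at least $\max(2Cn+1,16n^2)$ elements. It can be constructed in time $(nC)^{O(1)}$. Choose the $\rho_{u,a}$ independently and uniformly in $\mathbb F$, and compute all the values $Q_j(\rho)$ by Proposition 2 and interpolation in $x$.

By the Schwartz–Zippel lemma [15], a nonzero polynomial of degree $n$ vanishes at such a point with probability at most $n/|\mathbb F|$. Except with this probability, we learn the maximum weight $j^*$ of a suspect state, or that there is none.

To find the state, treat the equations in turn. For each option of the current equation, set to zero the variables $\rho$ of its other options and of all options already discarded. Test the coefficient of $x^{j^*}$ with fresh random values, and keep the first option that gives a nonzero value. There are at most $3n+1$ tests in all, so the probability of failure is at most $(3n+1)n/|\mathbb F|\le1/4$. □

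Applying the theorem to a CDAS and to its extended system gives the following.

**Corollary 1.** *For CDAS with loop number at most $\ell$, the SAP and the FPMSP can be solved in randomized time $f(\ell)\,n^{2\ell+O(1)}$. So can the maximization over $P_{FPMSP}$ of any polynomially bounded integer objective. For fixed $\ell$ and $w$, these problems remain solvable in randomized polynomial time if all states are $\ell$-light for a given decomposition of width $w$.*

### 4.2 Loop-free systems

Without loops, neither randomness nor a bound on the weights is needed.

**Theorem 2.** *For a loop-free system with rational weights, one can find a singular state of maximum weight, or decide that there is none, deterministically with $O(n^3)$ arithmetic operations.*

*Proof.* Let $b_{u,a}\in\mathbb F_2^V$ be the incidence row vector of $N(u,a)$, and let $B_\sigma$ be the matrix with rows $b_{u,\sigma_u}$. Each state has at most one perfect matching. So $\sigma$ is singular exactly when $\det B_\sigma=0$ over $\mathbb F_2$.

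Let $\tau$ pick a heaviest option for each equation. If $\tau$ is singular, we are done. Otherwise put
$$m_{u,a}=b_{u,a}B_\tau^{-1}\in\mathbb F_2^U,\qquad d(u,a)=c(u,\tau_u)-c(u,a)\ge0 .$$
We seek a singular state of minimum *loss* $\sum_u d(u,\sigma_u)$. The matrix $M_\sigma=B_\sigma B_\tau^{-1}$ has rows $m_{u,\sigma_u}$, and its row $u$ is the $u$-th unit vector when $\sigma_u=\tau_u$.

Build a digraph $D$ on $U$. For each $u$ and each $a\ne\tau_u$, add the following arcs, all with label $a$ and length $d(u,a)$:

- an arc from $u$ to each $u'\ne u$ with $m_{u,a}(u')=1$;
- an arc from $u$ to itself if $m_{u,a}(u)=0$.

An arc of the second kind counts as a cycle. Let $D_\sigma$ keep, at each $u$, the outgoing arcs with label $\sigma_u$.

If $D_\sigma$ is acyclic, then $M_\sigma$ is triangular with unit diagonal in a suitable order of $U$, so $\sigma$ is nonsingular. Hence every singular state yields a cycle of $D$ whose length is at most its loss. In particular, if $D$ is acyclic, then no state is singular.

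Otherwise, among the shortest cycles of $D$, take one with fewest arcs. Define $\sigma$ by its labels on its node set $W$, and by $\tau$ elsewhere. The loss of $\sigma$ equals the length of the cycle, and $\det M_\sigma$ is the principal minor of $M_\sigma$ on $W$.

If $|W|=1$, this minor is zero by the definition of $D$. If $|W|\ge2$, then $D_\sigma$ has no further arc within $W$, since such an arc would give a cycle with fewer arcs and no greater length. The submatrix on $W$ is therefore the identity plus a cyclic permutation matrix, and its rows sum to zero. In both cases $\sigma$ is singular, and hence optimal.

Gaussian elimination constructs $D$ in time $O(n^3)$. The Floyd–Warshall algorithm, comparing the pairs (length, number of arcs) lexicographically, finds the cycle within the same bound. □

For rational polytopes with vertices of polynomial encoding length, polynomial-time linear optimization implies polynomial-time separation [8].

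**Corollary 2.** *For loop-free CDAS, the separation problem for the whole polytope $P_{FPMSP}$ can be solved in polynomial time.*

## 5 An exact algorithm for arbitrary systems

We use the following result of Lokshtanov, Narayanaswamy, Raman, Ramanujan and Saurabh [13]. Let $\Gamma$ be a graph, and let $\lambda$ be the minimum of $\sum_v x_v$ subject to $x\ge0$ and $x_v+x_{v'}\ge1$ on every edge $vv'$. Then one can decide whether $\Gamma$ has a vertex cover of size at most $p$ in time $2.3146^{\,p-\lambda}|\Gamma|^{O(1)}$, for any integer $p\ge\lambda$.

**Theorem 3.** *The SAP for any CDAS with $k$ conditional equations can be solved deterministically in time $1.5214^k\,n^{O(1)}$.*

*Proof.* First test the all-true and all-false states. We may assume that they have perfect matchings $M_1$ and $M_2$.

Following [12], let $\Gamma$ have a node for each variable and for each pair $(u,a)$ with $a\in A_u$. Join $(u,a)$ to the variables of $N(u,a)$, and join the two options of each conditional equation. The graph has $2n+k$ nodes.

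A stable set of $\Gamma$ consists of options of distinct equations, together with variables that belong to none of these options. By Hall's theorem, some state is singular exactly when $\Gamma$ has a stable set of size $n+1$. Equivalently, $\Gamma$ has a vertex cover of size $p=n+k-1$.

Consider the edges of $M_1$, those of $M_2$, and the $k$ edges between options, counted with multiplicity. These $2n+k$ edges cover each node exactly twice. Adding their inequalities gives $\lambda\ge n+k/2$, so
$$p-\lambda\le k/2-1 .$$
If $p<\lambda$, no state is singular. Otherwise the result of [13] decides the question within the stated time, since $\sqrt{2.3146}<1.5214$. A singular state is then found by fixing the conditions one at a time and repeating the test. □

## 6 Lower bounds

The Exponential Time Hypothesis (ETH) has two consequences that we need. First, 3-SAT with $r$ variables and $m$ clauses has no algorithm running in time $2^{o(r+m)}$ [9]. Second, for no computable $f$ can a clique of size $q$ in a graph with $N$ nodes be found in time $f(q)N^{o(q)}$ [6]. For randomized algorithms, one assumes the randomized form of ETH.

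**Theorem 4.**

1. *The SAP for CDAS with loop number at most $\ell$ is W[1]-hard with parameter $\ell$. Under ETH it cannot be solved in time $f(\ell)\,n^{o(\ell)}$ for any computable $f$.*
2. *The SAP is NP-hard even if every nonsingular state has at most one block of order greater than one. Under ETH, this case cannot be solved in time $2^{o(k)}n^{O(1)}$.*
3. *If one condition may govern several equations, then the SAP is NP-hard even when every state has at most one perfect matching.*

*Proof.* We write an option as its set of variables. An edge at a node of degree one belongs to every perfect matching. We say that we *eliminate* such an edge when we delete both its ends. This preserves the number of perfect matchings, and the deleted equation is not in $L(\sigma)$.

1\) Let $H$ be a graph on $\{1,\dots,N\}$, with $N\ge2$, in which we seek a clique of size $q$. We use two gadgets.

A *variable selector* has variables $x_1,\dots,x_N$ and private variables $z_2,\dots,z_N$. Put $z_1=x_1$. For $2\le j\le N$, it has the equations
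$$e_j:\ \{z_j,z_{j-1},x_j\},\qquad c_j:\ \{z_{j-1}\}\ \text{ or }\ \{x_j\}.$$
In a given state, let $s$ be the largest $j$ for which $c_j$ is $\{z_{j-1}\}$, or $s=1$ if there is none. We eliminate as follows.

- If $s\ge2$, then $c_s$ eliminates $z_{s-1}$.
- For $j=s-1,\dots,2$, the equations $c_j$ and $e_j$ eliminate $z_{j-1}$ and $x_j$, in some order.
- For $j>s$, the equation $c_j$ eliminates $x_j$.
- For $j=N,\dots,\max(s,2)$, the variable $z_j$ now occurs only in $e_j$ and is eliminated with it.

Only the variable $x_s$ remains.

An *equation selector* for given sets of variables $X_1,\dots,X_N$ has private variables $a_1,\dots,a_N$ and $b_2,\dots,b_N$. Put $b_1=a_1$. Its equations are $\{b_N\}$ and
$$\alpha_j:\ \{a_j\}\cup X_j\quad(1\le j\le N),\qquad d_j:\ \{b_j,b_{j-1}\}\ \text{ or }\ \{b_j,a_j\}\quad(2\le j\le N).$$
Let $s$ be the largest $j$ for which $d_j$ is $\{b_j,a_j\}$, or $s=1$ if there is none. We eliminate as follows.

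- The equations $\{b_N\},d_N,\dots,d_{s+1}$ eliminate $b_N,\dots,b_s$. If $s\ge2$, then $d_s$ eliminates $a_s$.
- For $j=s-1,\dots,2$, the variable $b_j$ occurs only in $d_j$ and is eliminated with it.
- For $j\ne s$, the variable $a_j$ now occurs only in $\alpha_j$ and is eliminated with it.

Only the equation $\alpha_s$ remains, with variables $X_s$. In both gadgets, every value of $s$ arises from some state.

Take $q$ variable selectors, with variables $x^i_v$, and $q$ equation selectors, with equations $\alpha^h_{v'}$. Add $q-1$ extra variables occurring in every $\alpha^h_{v'}$, and $q-1$ extra equations, each consisting of all the $x^i_v$. Finally, let $x^i_v$ occur in $\alpha^h_{v'}$ if

- $i=h$ and $v\ne v'$, or
- $i\ne h$ and $vv'$ is not an edge of $H$ (this includes $v=v'$).

The system is square and has $O(qN)$ equations. In every state, elimination leaves $q$ selected variables $x^i_{v_i}$, $q$ selected equations $\alpha^h_{v'_h}$, and the extra nodes. So the loop number is at most $2q-1$.

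Suppose some selected variable occurs in a selected equation. We match this pair and match the other selected nodes with the extra nodes, which gives a perfect matching. Otherwise, the $q$ selected equations have only $q-1$ neighbors, and the state is singular. This second case holds exactly when $v_i=v'_i$ for all $i$ and $v_1,\dots,v_q$ form a clique of size $q$. The clique problem is W[1]-hard, and both assertions follow.

The remaining two constructions use one observation. Suppose that deleting an equation $o$ and a variable $z$ from $G_\sigma$ leaves a graph with a unique perfect matching $M$. Then the perfect matchings of $G_\sigma$ correspond one-to-one to the $M$-augmenting paths between $o$ and $z$.

2\) Take a 3-SAT formula with $r$ variables and $m$ clauses. Introduce a variable $z$. For each Boolean variable, introduce two literal variables $p_i,\bar p_i$ and the equations
$$e_i:\ \{z,p_i,\bar p_i\},\qquad c_i:\ \{p_i\}\ \text{ or }\ \{\bar p_i\}.$$
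The literal chosen by $c_i$ is regarded as true. For a clause $j$ with literals $l_1,l_2,l_3$, introduce variables $g_j,h_j$ and two conditional equations
$$\{g_j,l_1\}\ \text{ or }\ \{g_j,l_2\},\qquad\qquad \{h_j,g_j\}\ \text{ or }\ \{h_j,l_3\}.$$
Together they select one literal of the clause. Add the equation $o:\{h_1,\dots,h_m\}$.

By elimination, $G_\sigma-o-z$ has a unique perfect matching. It matches $c_i$ with the true literal, $e_i$ with the false one, and the clause equations with $g_j$ and $h_j$.

An alternating path that leaves $o$ through $h_j$ is forced until it meets the selected literal of clause $j$. It can then reach $z$ exactly when that literal is false, and in only one way. So a state is singular exactly when all selected literals are true. Such a state exists exactly when the formula is satisfiable.

Distinct perfect matchings differ at $o$, so only the block containing $o$ can have order greater than one. Since $k=r+2m$, both assertions follow.

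3\) List the literal occurrences of a 3-SAT formula clause by clause. For each occurrence $\kappa$, introduce variables $y^+_\kappa,y^-_\kappa$ and an equation $e_\kappa$ containing both. Add a conditional equation that is $\{y^-_\kappa\}$ if the literal is true and $\{y^+_\kappa\}$ if it is false. All occurrences of a Boolean variable share one condition. Introduce a variable $z$ and an equation $o$, and add the following incidences.

- The variable $z$ occurs in $e_\kappa$ for the first occurrence $\kappa$.
- The variable $y^+_\kappa$ occurs in $e_{\kappa'}$, where $\kappa'$ begins the next clause, if there is one.
- The variable $y^-_\kappa$ occurs in $e_{\kappa'}$, where $\kappa'$ follows $\kappa$ in its clause. If $\kappa$ ends its clause, then $y^-_\kappa$ occurs in $o$ instead.

Eliminating the conditional equations, and then the $e_\kappa$ in order, shows that $G_\sigma-o-z$ has a unique perfect matching. It matches $e_\kappa$ with $y^+_\kappa$ if the literal is true, and with $y^-_\kappa$ otherwise.

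The alternating path from $z$ is forced at every step. It moves to the next clause after a true literal, and it reaches $o$ exactly when some clause has no true literal. So each state has at most one perfect matching, and the singular states are the satisfying assignments. □

The gadgets of the first part also show that the loop number does not bound the treewidth. Take one selector of each kind, with arbitrary sets $X_j\subseteq\{x_1,\dots,x_N\}$. Elimination leaves one equation and one variable, so the system is loop-free. Yet the incidence graph of every state contains an arbitrarily prescribed bipartite graph.

## 7 Concluding remarks

For independent conditions, the SAP and the integer program of [11] can be solved in randomized polynomial time whenever each state has a bounded number of equations in algebraic loops. Under ETH, the exponent we obtain is optimal up to a constant factor. Bounding only the number of loops leaves the problem NP-hard, as does allowing shared conditions. For arbitrary CDAS, the SAP can be solved exponentially faster than by listing the states.

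We have not settled the case in which every loop has bounded size, but the loops are unbounded in number and no decomposition as in Theorem 1 is available. We also do not know whether Theorem 1 can be made deterministic, or extended to weights given in binary. The algorithms have not been tested experimentally. Since Theorem 1 applies to every input, it could serve as a test at the nodes of a Branch-and-Cut tree, where fixing conditions never increases the loop number.

## References

1. Beniamini, G., Nisan, N.: Bipartite Perfect Matching as a Real Polynomial. arXiv:2001.07642 (2020)
2. Benveniste, A., Caillaud, B., Elmqvist, H., Ghorbal, K., Otter, M., Pouzet, M.: Structural Analysis of Multi-Mode DAE Systems. Proceedings of HSCC (2017)
3. Benveniste, A., Caillaud, B., Malandain, M., Thibault, J.: Algorithms for the Structural Analysis of Multimode Modelica Models. Electronics 11, 2755 (2022)
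4. Björklund, A.: Exact Covers via Determinants. Proceedings of STACS (2010), arXiv:0910.0460
5. Caillaud, B., Malandain, M., Thibault, J.: Implicit Structural Analysis of Multimode DAE Systems. Proceedings of HSCC (2020)
6. Chen, J., Huang, X., Kanj, I. A., Xia, G.: Strong Computational Lower Bounds via Parameterized Complexity. Journal of Computer and System Sciences 72, 1346–1367 (2006)
7. Choi, S.: The Number of Small Covers over Cubes. arXiv:0802.1982 (2008)
8. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
9. Impagliazzo, R., Paturi, R., Zane, F.: Which Problems Have Strongly Exponential Complexity? Journal of Computer and System Sciences 63, 512–530 (2001)
10. Iwama, K.: CNF Satisfiability Test by Counting and Polynomial Average Time. SIAM Journal on Computing 18, 385–391 (1989)
11. Lacroix, M., Mahjoub, A. R., Martin, S.: Polyhedral Analysis and Branch-and-Cut for the Structural Analysis Problem. Proceedings of ISCO 2012, Springer (2012)
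12. Lacroix, M., Mahjoub, A. R., Martin, S., Picouleau, C.: On the NP-Completeness of the Perfect Matching Free Subgraph Problem. Theoretical Computer Science 423, 25–29 (2012)
13. Lokshtanov, D., Narayanaswamy, N. S., Raman, V., Ramanujan, M. S., Saurabh, S.: Faster Parameterized Algorithms Using Linear Programming. ACM Transactions on Algorithms 11(2), Article 15 (2014)
14. Murota, K.: Matrices and Matroids for Systems Analysis. Springer (2000)
15. Schwartz, J. T.: Fast Probabilistic Algorithms for Verification of Polynomial Identities. Journal of the ACM 27, 701–717 (1980)
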